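# A Single Restoring Task Forces a Forward Model under Delayed Feedback and Additive Motor Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a controller that copes with delayed feedback contain a model of its plant? Known answers concern linear systems, or assume competence on a rich family of tasks. We show that one task can be enough. We consider smooth nonlinear plants and state costs with bounded derivatives, white noise added to the command, a quadratic effort cost, and exact observation of the state after a delay $D$. The task must be *restoring*: after a large push, pushing further raises the cost. The problem need not be convex, and the controller may be any measurable device whose cost is within $\varepsilon$ of the optimum.

We prove two results. First, at any time at least $D$ from both ends of the movement, the controller's memory and current observation determine its commands over the last $D$ time units, and hence the posterior law of the plant state. On bounded sets of observations the mean square error is $O(1/\log(1/\varepsilon))$. Second, suppose the plant is also controllable in arbitrarily short time, is observable through the terminal cost, and has no symmetry of an explicit kind. Then, as $\varepsilon\to0$, the controller determines the forces in the plant, for an observer who knows the kinematics but not the state costs. This conclusion fails without delay. We verify the conditions for reaching with non-affine scalar plants, and with a two-joint arm whose dynamics are made linear outside a bounded region.

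## 1 Introduction

Sensory feedback reaches the motor system too late to describe the present state of the body. The standard account of how movements nevertheless succeed has two parts. The nervous system keeps a record of its recent commands, the *efference copy* [1]. It then passes this record through a model of the body to predict the present state, as in the Smith predictor [2, 3]. This design works. For someone studying an unknown controller, the more useful question is whether good performance is evidence that the record and the model are there.

Volkinshtein and Meir [4] turned this question into a theorem. Suppose that a controller of a deterministic plant performs every sequence of tasks exactly, and that any two states call for different commands in some task. They showed that the present state is then a function of the controller's memory and the delayed observation. They asked whether the posterior distribution is similarly determined when the plant is noisy, whether approximate performance implies an approximate model, and whether the hypotheses can be checked for nonlinear plants of biological interest.

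There is a further issue. The function that recovers the state in [4] may depend on the plant. A plain buffer of past commands therefore counts as a forward model, with all knowledge of the dynamics supplied by whoever reads the buffer. To place the model inside the controller, one must show that the dynamics can be read from the controller too.

Earlier work on delay is mostly linear. Optimal linear-quadratic controllers use a predictor [5], stabilizing linear controllers can be written in predictor form [6], and internal feedback is needed for optimality in linear models with sensor delay [7]. For Markov decision processes, the delayed state and the recent commands are known to be *sufficient* [8]. The classical internal model principle [9] concerns a model of external signals. Closest to our second result is the theorem of Richens et al. [10], who extract the transition probabilities of a finite environment from an agent competent on a large family of multi-step goals. Nayebi [11] treats average regret and partial observation, again using families of diagnostic tasks. Algorithms that fit an internal model to behavior under sensory delay also exist [12], but they presuppose that there is a model to fit.

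We prove that both the record and the model are forced by a single restoring task, for plants with additive motor noise and exact delayed observations. Noise does the work that a family of tasks does in [4, 10, 11]. Theorem 8 shows that a nearly optimal controller retains its efference copy, and so determines the posterior. Theorem 11 shows, under controllability and observability conditions, that it determines the forces in the plant up to a symmetry. When there is no symmetry, Theorem 12 combines the two into a prediction that uses no prior knowledge of the forces or of the state costs, beyond a bound on their size.

Section 2 describes the problem and the results informally. Section 3 gives the definitions, proofs and applications. Section 4 discusses limitations and open questions.

## 2 Results

### 2.1 Problem definition

The plant has state $x_t\in\mathbb R^n$, a fixed initial state $x_0$, and dynamics

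$$dx_t=f(x_t)\,dt+B\,(u_t\,dt+dW_t),\qquad 0\le t\le T. \tag{1}$$

Here $u_t\in\mathbb R^d$ is the command, $W$ is a standard Brownian motion, and $B$ has rank $d$. The controller observes $y_t=x_{(t-D)_+}$, where $T\ge 2D>0$. Its only task is to minimize

$$J(u)=E\left[\int_0^T\Big(q(t,x_t)+\tfrac12|u_t|^2\Big)dt+\phi(x_T)\right]. \tag{2}$$

The noise amplitude and the effort weight have been set to one by a choice of units. We call $\mathcal P=(f,q,\phi)$ a *problem*.

The controller has a memory $x_t^c$, and we write $z_t=(x_t^c,y_t)$. The efference copy at time $t\ge D$ is the function

$$a^t_s=u_{t-D+s},\qquad 0\le s\le D.$$

The posterior law of $x_t$ is obtained by running (1) from $y_t$ with the commands $a^t$. The controller is given $y_t$. We ask whether it must also possess $a^t$ and $f$.

We call the component of $f$ in the range of $B$ the *forces*, and the orthogonal component the *kinematics*. The kinematics are free of noise and can be read directly from observed paths, so we treat them as known. If $B$ is invertible, all of $f$ is unknown.

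### 2.2 Example: without delay, no model is needed

Let $B$ be the identity and $\phi(x)=\sqrt{1+|x|^2}$. The function

$$V(t,x)=-\log E\,e^{-\phi(x+W_{T-t})}$$

solves $\partial_tV+\frac12\Delta V=\frac12|\nabla V|^2$. Take any smooth, compactly supported $f$. Following the usual device of inverse optimal control [13], set $q=-f\cdot\nabla V$. Itô's formula gives

$$J(u)=V(0,x_0)+\tfrac12E\int_0^T|u_t+\nabla V(t,x_t)|^2dt.$$

When $D=0$, the single memoryless law $u_t=-\nabla V(t,x_t)$ is therefore optimal for all these problems. It carries no information about $f$. If $f$ is tangent to the spheres about the origin then $q=0$, so even knowledge of the cost would not identify the plant.

For any $D>0$ the situation is reversed. Given two different plants in this family, there is an $\varepsilon>0$ such that no controller is $\varepsilon$-optimal for both (Section 3.3).

### 2.3 General results

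All the results assume smooth data with bounded derivatives and a restoring task.

*The efference copy.* For $D\le t\le T-D$, Theorem 8 recovers $a^t$ from $z_t$, with an error that vanishes as $\varepsilon\to0$. Suppose that two histories lead to the same $z_t$ but have efference copies differing by $\delta$. Noise makes the same future observations possible after both, and the controller responds to them identically. If this response is nearly optimal in both cases, the command must be insensitive to a push along $\delta$. A restoring task does not allow that.

*The dynamics.* Theorem 11 assumes in addition that the plant is controllable in arbitrarily short time. At the end of the movement, a nearly optimal command is close to a prediction of $-B^\top\nabla\phi(x_T)$. We show that noise can lead the controller to make this prediction from any observed state and for any small efference copy. These predictions determine a noise-free input–output map of the plant. Under an observability condition, that map determines the forces up to a symmetry.

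### 2.4 Scalar plants

For $n=d=1$, all the assumptions hold if the data are smooth with bounded derivatives, the running cost eventually does not decrease with $|x|$, and the terminal cost eventually increases with slope bounded away from zero. There is no symmetry unless $f$ is affine (Theorem 13).

### 2.5 Reaching with an arm

The assumptions also hold for fully actuated mechanical plants with arbitrary smooth dynamics and costs in a bounded region. Outside that region we take the plant to be a point mass and the cost to be a smoothed distance to the target. The planar two-joint arm, extended in this way, has no symmetry (Theorem 14).

## 3 Methods and Detailed Proofs

### 3.1 Basic definitions

An *input path* is a continuous function $\eta$ with values in $\mathbb R^d$ and $\eta_0=0$. We write $\Phi_s(y,\eta)$ for the solution of

$$x_s=y+\int_0^sf(x_r)\,dr+B\eta_s.$$

The norm of $L^2[0,D]$ is denoted by $\|\cdot\|$.

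**Definition 1.** A *controller* is a measurable, non-anticipating map from observation paths to square-integrable command signals. It may also use a random seed independent of $W$. A *memory* at time $t$ is a measurable function $x_t^c$ of the seed and $y_{[0,t]}$, with values in a standard Borel space, such that the commands on $[t,T]$ are a measurable, non-anticipating function of $(x_t^c,y_{[t,T]})$.

The closed loop is solved uniquely in steps of length $D$. Let $\mathcal F_t$ be the completed filtration generated by the seed and $W$, and put $\mathcal G_t=\mathcal F_{(t-D)_+}$. Since $B$ is injective, the noise can be reconstructed from the states and commands. The commands that controllers can produce are therefore the $\mathcal G$-progressive processes with square-integrable paths.

**Definition 2.** A controller is *$\varepsilon$-optimal* for $\mathcal P$ if $J(u)\le\inf J+\varepsilon$, the infimum being over all controllers.

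**Assumption 3.1 (regularity).** The functions $f$, $q$ and $\phi$ are smooth. Their $x$-derivatives of orders one to three, and $|f(0)|$, are bounded by a constant $L$.

Below, $C$ denotes constants depending only on $(L,B,x_0,D,T)$. Along a trajectory, define the *marginal cost* $G_s=B^\top p_s$ by

$$-\dot p_s=\nabla f(x_s)^\top p_s+\nabla q(s,x_s),\qquad p_T=\nabla\phi(x_T).$$

It is the derivative of the state cost with respect to an impulse at time $s$. It depends only on $x_{[s,T]}$, and $|G_s|,|\dot G_s|\le C$.

**Assumption 3.2 (restoring task).** There is a $c>0$ such that for every $M$ there is an $R>0$ with the following property. Let $D\le s\le T$ and $|v|=1$. If a trajectory starts at time $s-D$ within distance $M$ of $RBv$, and is driven until time $T$ by an input path bounded by $M$, then $v\cdot G_s\ge c$.

This is a condition on the plant and the cost alone. Checking it does not require solving the control problem.

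**Assumption 3.3 (controllability).** For every $y$ and every $s>0$, the states $\Phi_s(y,\eta)$ are dense in $\mathbb R^n$ as $\eta$ varies.

Put $\psi=B^\top\nabla\phi$, and define the *forward map*

$$\Psi(y,\eta)=\psi\big(\Phi_D(y,\eta)\big).$$

**Assumption 3.4 (observability).** For every $y$ and every nonzero $\xi\in\mathbb R^n$, there is an input path with $\partial_y\Psi(y,\eta)\,\xi\ne0$.

We use the bracket $[X,Y]=\nabla Y\,X-\nabla X\,Y$. Let $\mathcal L$ be the smallest linear space of vector fields that contains the columns $B_i$ of $B$ and is closed under brackets with $f$ and with each $B_i$.

**Definition 3.** A *symmetry* is a $C^1$ vector field $g$, with values in the range of $B$, such that $[g,X]=0$ for all $X\in\mathcal L$. The plant *has no symmetry* if $g=0$ is the only one.

**Definition 4.** The class $\mathfrak C$ consists of all problems $(\tilde f,\tilde q,\tilde\phi)$ with the given $(B,x_0,D,T)$ that satisfy Assumption 3.1 with the given $L$, and for which $\tilde f-f$ takes values in the range of $B$.

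The class depends on $f$ only through the kinematics. Its members need not satisfy Assumptions 3.2–3.4.

Finally, let $P^\gamma$ be the law on $[0,D]$ of Brownian motion with deterministic drift $\gamma\in L^2$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$E^\gamma|Y|\le e^{\|\gamma-\alpha\|^2/2}\big(E^\alpha|Y|^2\big)^{1/2},\qquad \mathrm{KL}(P^\gamma\|P^\alpha)=\tfrac12\|\gamma-\alpha\|^2. \tag{3}$$

We also use Girsanov's theorem, martingale representation and the Burkholder–Davis–Gundy inequalities in their standard forms [14].

### 3.2 General results

We first derive two properties of nearly optimal commands. We then treat the efference copy, the dynamics, and their combination. Assumption 3.1 is in force throughout, and the controller is $\varepsilon$-optimal with $\varepsilon\le1$. Define

$$N_s=-E[G_s\mid\mathcal G_s],\qquad e_s=u_s-N_s,\qquad Q_s=E\Big[\int_0^T|e_r|^2dr\,\Big|\,\mathcal G_s\Big].$$

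The process $N$ is bounded by $C$. It is the sum of a bounded continuous martingale and the integral of the bounded drift $-E[\dot G_s\mid\mathcal G_s]$.

The first lemma is an approximate form of the maximum principle under partial information [15].

**Lemma 5.** We have $E\int_0^T|e_s|^2ds\le C\varepsilon$. Consequently $P(\sup_sQ_s>1)\le C\varepsilon$, $E\int_0^T|u_s|^2ds\le C$, and $E\sup_s|x_s|^2\le C$.

*Proof.* The state costs grow at most linearly, so $\inf J$ is finite and $E\int|u|^2<\infty$. Hold $u$ fixed as a process and add a square-integrable $\mathcal G$-progressive process $w$. The state changes by at most $C\int|w|$, and this change differs from its linearization by at most $C(\int|w|)^2$. Hence

$$J(u+w)\le J(u)+E\int(u+G)\cdot w+C\,E\int|w|^2 .$$

The linear term equals $E\int e\cdot w$. Taking $w=-e/(2C)$ gives the first claim. The others follow from Doob's inequality, the boundedness of $N$, and Gronwall's inequality. ∎

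**Lemma 6.** Under Assumption 3.2, for every $M$ there is an $R$, independent of the controller, such that the following holds almost surely for each $s\in[D,T]$. If $Q_s\le1$, $|v|=1$ and $|y_s-RBv|\le M$, then $v\cdot N_s\le-c/2$.

*Proof.* From time $s-D$ the plant is driven by the increments of $\int u+W$. When $Q_s\le1$, the supremum of this input path has conditional mean at most $C$ given $\mathcal G_s$. It therefore exceeds $M'$ with conditional probability at most $C/M'$. Apply Assumption 3.2 with a large $M'\ge M$, and use $|G_s|\le C$ on the exceptional event. ∎

#### The efference copy

Fix $t\in[D,T-D]$. A *history* is a value of the seed and of $W_{[0,t-D]}$. It determines $z=z_t$, $a=a^t$ and $Q_t$. We discard a null set of histories without further mention. Given a partition of $[0,D]$ into blocks of equal length $\tau$, a bar denotes averaging over each block.

**Lemma 7.** Under Assumption 3.2, for every $M$ there are constants $C_M$ and $\tau_M>0$, independent of the controller, with the following property. Suppose two histories have the same $z$, with $|y_t|\le M$, and both have $Q_t\le\rho\le1$. Then for $\tau\le\tau_M$ the difference $\delta=a'-a$ of their efference copies satisfies

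$$\|\delta\|^2\le C_M\|\delta-\bar\delta\|^2+e^{C_M/\tau}\rho^{1/4}. \tag{4}$$

*Proof.* Each of $a$ and $a'$ is within $\sqrt\rho$, in $L^2$, of a function bounded by $C$. In particular $\|a\|,\|a'\|\le C$.

*Step 1: a common representation.* Let $\eta$ be the input path that drives the plant during $[t-D,t]$. Its conditional law is $P^a$ in the first history and $P^{a'}$ in the second. In both, $y_{t+s}=\Phi_s(y_t,\eta)$ for $0\le s\le D$.

By Definition 1, the commands $u_{t+s}$ are therefore the same function $U_s(\eta)$ in both histories. Likewise, the trajectory after time $t$ is the same function of $\eta$ and of the noise after time $t$. Average $-G_{t+s}$ over that later noise and call the result $H_s(\eta)$. This function is common to both histories, and $|H_s|,|\dot H_s|\le C$.

For the rest of the proof write $N_s$ and $N'_s$ for the values of $N_{t+s}$ in the two histories. Then

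$$N_s=E^a[H_s\mid\eta_{[0,s]}],\qquad N'_s=E^{a'}[H_s\mid\eta_{[0,s]}].$$

Martingale representation gives

$$dN_s=\beta_s\,ds+Z_s(d\eta_s-a_s\,ds),\qquad \beta_s=E^a[\dot H_s\mid\eta_{[0,s]}], \tag{5}$$

and the same equation with primes. These identities hold under every $P^\gamma$, because these laws are equivalent.

The martingale in (5) is bounded, so $E^a\|Z\|^4\le C$, and similarly $E^{a'}\|Z'\|^4\le C$. By (3), $Z$ and $Z'$ are square-integrable under every $P^\gamma$, and $E^{a'}\|Z\|^2\le C$. Pinsker's inequality, applied to the increments of $\eta$ after time $s$, gives the pathwise bound

$$|\beta_s-\beta'_s|\le C\Big(\int_s^D|\delta|^2\Big)^{1/2}. \tag{6}$$

*Step 2: the two representations are close.* Put $X=N-N'$. Then $X_D=0$ and

$$dX_s=(\beta_s-\beta'_s+Z_s\delta_s)\,ds+(Z_s-Z'_s)(d\eta_s-a'_s\,ds). \tag{7}$$

We have $E^a\|U-N\|^2\le\rho$ and $E^{a'}\|U-N'\|^2\le\rho$. Since $X$ is bounded, (3) gives

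$$E^{a'}\|X\|^2\le C\,E^{a'}\|X\|\le C\rho^{1/2}.$$

The function $\delta$ is within $2\sqrt\rho$ of a bounded function, so also $E^{a'}\int|X|^2|\delta|^2\le C\rho^{1/2}$.

Apply Itô's formula to $|X|^2$ on $[s,D]$, and then the Cauchy–Schwarz inequality. For every $s$,

$$E^{a'}|X_s|^2+E^{a'}\int_s^D|Z-Z'|^2\le 2E^{a'}\int_0^D|X|\,(C+|Z||\delta|)\le C\rho^{1/4}. \tag{8}$$

*Step 3: a push along $\delta$.* Choose $\nu>0$ so that $(1-\nu)c/2-C\nu\ge c/3$, where $C$ bounds $|N|$. Choose $M_1$, depending only on $M$, $\nu$ and the bound on $\|a\|$, so that

$$P^a\big(\sup\nolimits_s|\Phi_s(y_t,\eta)|>M_1\big)\le\nu.$$

Let $R$ be given by Lemma 6 for $M_1+1$.

Consider a block $I=[s,s+\tau]$ on which

$$\bar\delta\ne0\qquad\text{and}\qquad\int_I|\delta|^2\le2\tau|\bar\delta|^2. \tag{9}$$

Choose the sign in $v=\pm\bar\delta/|\bar\delta|$ so that $v\cdot E^aN_s\ge0$. With the same sign, put

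$$\mu=\pm\frac{R}{\tau|\bar\delta|},\qquad\gamma=a+\mu\,1_I\,\delta,\qquad S=E^\gamma\int_IZ_r\delta_r\,dr.$$

The added drift has integral $Rv$, has $L^1$ norm at most $\sqrt2R$, and has squared $L^2$ norm at most $2R^2/\tau$.

Set $\kappa=e^{C_M/\tau}\rho^{1/8}$, with $C_M$ large enough for the estimates that follow. We may assume that $\kappa$ is below any prescribed positive constant. Otherwise (4) holds with a larger $C_M$, because $\|\delta\|\le C$.

Integrate (7) over $I$ and take expectations under $P^\gamma$:

$$E^\gamma[X_{s+\tau}-X_s]=E^\gamma\int_I(\beta-\beta')+S+E^\gamma\int_I(Z-Z')(\gamma-a').$$

By (3) and (8), the left side and the last term together have size at most $\kappa$. By (6),

$$|S|\le C\tau\Big(\int_s^D|\delta|^2\Big)^{1/2}+\kappa. \tag{10}$$

*Step 4: the push must be opposed.* Under $P^\gamma$, the path $\eta$ is a path with law $P^a$ plus the integral of the added drift. By Gronwall's inequality, the added drift displaces $y_{t+s+\tau}$ by $RBv$, up to an error of at most $CR\tau$. For small $\tau$ it follows that

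$$|y_{t+s+\tau}-RBv|\le M_1+1$$

with probability at least $1-\nu$. Also $P^a(Q_{t+s+\tau}>1)\le\rho$, so (3) gives $P^\gamma(Q_{t+s+\tau}>1)\le\kappa$. Lemma 6 now yields

$$v\cdot E^\gamma N_{s+\tau}\le-c/3+C\kappa.$$

On the other hand $\gamma=a$ before time $s$, so (5) gives

$$E^\gamma N_{s+\tau}=E^aN_s+E^\gamma\int_I\beta+\mu S.$$

For small $\tau$ and $\kappa$ we conclude that $|\mu S|\ge c/4$. Equivalently, $\tau|\bar\delta|\le(4R/c)|S|$. Together with (9) and (10), this gives

$$\int_I|\delta|^2\le C_M\,\tau\int_s^D|\delta|^2+C_M\kappa^2/\tau.$$

*Step 5: summing over blocks.* If (9) fails on a block, then $\int_I|\delta|^2\le2\int_I|\delta-\bar\delta|^2$. Every block therefore satisfies

$$\int_I|\delta|^2\le C_M\,\tau\int_s^D|\delta|^2+2\int_I|\delta-\bar\delta|^2+C_M\kappa^2/\tau.$$

Take $\tau_M$ so that $C_M\tau_M\le\frac12$, and apply the discrete Gronwall inequality backwards from $D$. The result is $\|\delta\|^2\le C_M(\|\delta-\bar\delta\|^2+\kappa^2/\tau^2)$, which implies (4) after enlarging $C_M$. ∎

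**Theorem 8.** Suppose Assumptions 3.1 and 3.2 hold, and let $D\le t\le T-D$. For every $M$ there is a $C_M$ with the following property. For every $\varepsilon$-optimal controller with $0<\varepsilon\le\frac12$, and every memory for it, the estimate $\hat a=E[a^t\mid z_t]$ satisfies

$$E\Big[\|a^t-\hat a\|^2\,1_{\{|y_t|\le M\}}\Big]\le\frac{C_M}{\log(1/\varepsilon)}. \tag{11}$$

Moreover, $E\|a^t-\hat a\|^2\to0$ as $\varepsilon\to0$, uniformly over such controllers. An optimal controller has $a^t=\hat a$ almost surely.

The relative entropy of the posterior law of $x_{[t-D,t]}$, with respect to the law obtained by running (1) from $y_t$ with commands $\hat a$, is at most $\frac12\|a^t-\hat a\|^2$.

*Proof.* Draw two histories independently given $z_t$, and let $\delta$ be the difference of their efference copies. The left side of (11) equals $\frac12E[\|\delta\|^21_{\{|y_t|\le M\}}]$.

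Take $\rho=\sqrt\varepsilon$. By Lemma 5, the probability that either history has $Q_t>\rho$ is at most $C\sqrt\varepsilon$. Since $u=N+e$ with $N$ bounded, this event contributes at most $C\sqrt\varepsilon$.

On its complement apply Lemma 7. The process $N$ has bounded drift, and the variances of its martingale increments over the blocks sum to at most $C$. Hence $E\|\delta-\bar\delta\|^2\le C(\tau+\varepsilon)$. After enlarging $C_M$, the left side of (11) is at most

$$C_M\tau+e^{C_M/\tau}\varepsilon^{1/8}.$$

For small $\varepsilon$, taking $\lfloor D\log(1/\varepsilon)/(16C_M)\rfloor$ blocks gives (11). For the remaining $\varepsilon$, (11) follows from $E\|a^t\|^2\le C$.

The event $|y_t|>M$ contributes at most $E[\|a^t\|^21_{\{|y_t|>M\}}]\le C/M^2+C\varepsilon$. Letting $\varepsilon\to0$ and then $M\to\infty$ proves the next two claims. The last claim follows from (3), since the two laws are the images of $P^{a^t}$ and $P^{\hat a}$ under the same map. ∎

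The theorem covers controllers with internal noise. Internal noise that is independent of the past and first used after time $t$ can be included in $x_t^c$, and doing so does not change $\hat a$.

#### The dynamics

For $\alpha\in L^2[0,D]$ put

$$|\alpha|_*=\sup_s\Big|\int_0^s\alpha\Big|,\qquad F(y,\alpha)=E^\alpha\,\Psi(y,\eta).$$

The function $F$ is $C$-Lipschitz for the norm $|y|+|\alpha|_*$. For $s\ge D$ we have $F(y_s,a^s)=E[\psi(x_s)\mid\mathcal G_s]$.

**Lemma 9.** For $0<h\le D$,

$$E\left|\frac1h\int_{T-h}^Tu_s\,ds+F(y_T,a^T)\right|\le C\big(\sqrt h+\sqrt{\varepsilon/h}\big).$$

*Proof.* Let $T-h\le s\le T$. By Lemma 5, the quantities $|x_T-x_s|$, $|y_T-y_s|$ and $|a^T-a^s|_*$ have means at most $C\sqrt h$. Since $G_T=\psi(x_T)$ and $\dot G$ is bounded, $E|G_s-\psi(x_s)|\le C\sqrt h$. Conditioning on $\mathcal G_s$ and using the Lipschitz property of $F$ gives $E|N_s+F(y_T,a^T)|\le C\sqrt h$. Average over $s$, and bound the average of $e_s$ by Lemma 5. ∎

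The next lemma shows that the controller is led to evaluate $F$ on a large set of arguments. Its proof uses Blackwell's approachability argument [16], with the noise as the steering player.

**Lemma 10.** Suppose Assumptions 3.2 and 3.3 hold. Let $y\in\mathbb R^n$, let $\sup_s|\alpha_s|\le c/4$, and let $\rho>0$. There is a $\nu>0$ such that, for all small enough $\varepsilon$, every $\varepsilon$-optimal controller satisfies

$$P\big(|y_T-y|+|a^T-\alpha|_*\le\rho\big)\ge\nu.$$

*Proof.* Let $R$ be given by Lemma 6 for $M=1$. Take $h=D/\ell$ with $\ell$ large, and put

$$s_j=T-2D+jh,\qquad \Delta_j=\int_0^{jh}(N_{T-D+r}-\alpha_r)\,dr.$$

The vector $\Delta_j$ is $\mathcal F_{s_j}$-measurable. Let $v_j=\Delta_j/|\Delta_j|$, or a fixed unit vector if $\Delta_j=0$. Define the events

$$A_j=\{|x_s-RBv_j|<1\text{ for all }s\in[s_j+h^2,s_{j+1}]\},\qquad j\le\ell-2,$$

$$A_{\ell-1}=\{|x_{T-D}-y|<\rho/2\}.$$

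We first bound their joint probability from below. Choose a closed ball $K$ that contains every point within distance one of some $RBv$ with $|v|=1$, and that satisfies $P(x_{s_0}\in K)\ge\frac12$. By Lemma 5 it can be chosen independently of the controller.

For any values of $x_{s_j}$ and $v_j$, Assumption 3.3 provides an input path on $[s_j,s_{j+1}]$ that realizes $A_j$. For $j\le\ell-2$, steer close to $RBv_j$ in time $h^2$ and then apply no input; this works when $h$ is small. The set of realizing paths is open, so it has positive Wiener measure. By Fatou's lemma this measure is lower semicontinuous in $(x_{s_j},v_j)$. It is therefore bounded away from zero for $x_{s_j}\in K$.

Given $\mathcal F_{s_j}$, the commands on $[s_j,s_{j+1}]$ are already fixed. Their $L^2$ norm is at most $C$ if $Q_{s_j+D}\le1$. By (3) there is a $\nu_1>0$, independent of the controller, such that

$$P(A_j\mid\mathcal F_{s_j})\ge\nu_1\quad\text{on}\quad\{x_{s_j}\in K,\ Q_{s_j+D}\le1\}.$$

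For $j\le\ell-2$, the event $A_j$ implies $x_{s_{j+1}}\in K$. By induction and Lemma 5, the event that all the $A_j$ occur and $\sup Q\le1$ has probability at least $\frac12\nu_1^\ell-C\ell\varepsilon$.

On this event, Lemma 6 and Fubini's theorem give, almost surely for $j\le\ell-2$,

$$v_j\cdot(\Delta_{j+1}-\Delta_j)\le-\tfrac c2(h-h^2)+Ch^2+\tfrac c4h\le0,$$

provided $h$ is small. Thus $|\Delta_{j+1}|^2\le|\Delta_j|^2+Ch^2$. Summing, and allowing $Ch$ for the variation within one interval, we obtain

$$|N_{T-D+\cdot}-\alpha|_*\le C\sqrt h.$$

Fix $h$ so that this is at most $\rho/4$. Finally, $\int_0^T|e|\le\rho/4$ except with probability $C\varepsilon/\rho^2$. The lemma follows with $\nu=\frac14\nu_1^\ell$. ∎

**Theorem 11.** Let $\mathcal P$ satisfy Assumptions 3.1–3.3, and let $0<\varepsilon_k\to0$. Suppose the $k$-th controller of a sequence is $\varepsilon_k$-optimal both for $\mathcal P$ and for a problem $\mathcal P_k=(f_k,q_k,\phi_k)\in\mathfrak C$.

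1. The forward maps $\Psi_k$ converge pointwise to $\Psi$.
2. If Assumption 3.4 also holds, every locally uniform limit point of $f_k-f$ is a symmetry. If in addition the plant has no symmetry, then $f_k\to f$ locally uniformly.

*Proof.* By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $f_k\to\tilde f$ and $\psi_k\to\tilde\psi$, locally uniformly with their first derivatives. It suffices to work along such a subsequence. There $\Psi_k\to\tilde\Psi$ and $F_k\to\tilde F$ pointwise, in the obvious notation.

*Proof of 1.* Let $P_k$ and $\tilde P_k$ be the laws of the seed and the state path when the $k$-th controller acts on $f$ and on $f_k$ respectively. Write $f_k-f=Bg_k$, so that $|g_k(x)|\le C(1+|x|)$. By Girsanov's theorem and Lemma 5, both relative entropies between $P_k$ and $\tilde P_k$ are at most $C$. The inequality

$$P(A)\log\frac1{\tilde P(A)}\le\mathrm{KL}(P\|\tilde P)+\log2$$

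then shows that, for any events $A_k$,

$$P_k(A_k)\to0\iff\tilde P_k(A_k)\to0. \tag{12}$$

The commands are the same function of the seed and the state path in both systems. Apply Lemma 9 to each problem with $h=\sqrt{\varepsilon_k}$, and use (12). We obtain

$$F(y_T,a^T)-F_k(y_T,a^T)\to0\quad\text{in }P_k\text{-probability}.$$

By Lemma 10 and the uniform Lipschitz bound, $F(y,\alpha)=\tilde F(y,\alpha)$ for every $y$ and every $\alpha$ bounded by $c/4$. In Cameron–Martin form, this says

$$E^0\Big[\big(\Psi(y,\eta)-\tilde\Psi(y,\eta)\big)\exp\int_0^D\alpha\cdot d\eta\Big]=0.$$

Let $\alpha$ be a step function on a fixed partition. The left side is an entire function of the values of $\alpha$, so it also vanishes for all imaginary values. By uniqueness of Fourier transforms, $\Psi-\tilde\Psi$ has zero conditional mean given the increments of $\eta$ on the partition. Refining the partition shows that it vanishes for almost every $\eta$. By continuity, $\Psi=\tilde\Psi$ everywhere.

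*Proof of 2.* The argument is of the kind used in nonlinear realization theory [17]. Let $\eta$ have a continuous derivative $w$. Put $x_r=\Phi_r(y,\eta)$, and define the $d\times n$ matrix $\Lambda_r$ by

$$\dot\Lambda_r=-\Lambda_r\nabla f(x_r),\qquad\Lambda_D=\nabla\psi(x_D).$$

Define $\tilde x_r$ and $\tilde\Lambda_r$ in the same way from $\tilde f$ and $\tilde\psi$. Differentiating $\Psi=\tilde\Psi$ with respect to $y$ and to $w$ gives

$$\Lambda_0=\tilde\Lambda_0=\partial_y\Psi,\qquad\Lambda_rB=\tilde\Lambda_rB.$$

Let $\mathcal S$ be the linear space of smooth vector fields $X$ for which $\Lambda_rX(x_r)=\tilde\Lambda_rX(\tilde x_r)$ for all $y$, $w$ and $r$. It contains the $B_i$. For $X\in\mathcal S$, differentiation in $r$ gives

$$\Lambda_r\,[f+Bw_r,X](x_r)=\tilde\Lambda_r\,[\tilde f+Bw_r,X](\tilde x_r). \tag{13}$$

At $r=0$ this reads $\partial_y\Psi(y,\eta)\,[\tilde f-f,X](y)=0$. By continuity it holds for every input path, so Assumption 3.4 gives $[\tilde f-f,X]=0$. We may therefore replace $\tilde f$ by $f$ inside the bracket in (13).

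Now change $w$ on a short interval around $r$, so that $w_r$ takes any prescribed value $v$. As the interval shrinks, the effect on $x$, $\tilde x$, $\Lambda$ and $\tilde\Lambda$ tends to zero. Hence $[f+Bv,X]\in\mathcal S$ for every $v$.

It follows that $\mathcal L\subset\mathcal S$. Since $\tilde f-f$ commutes with every member of $\mathcal S$, it is a symmetry. ∎

#### The forward model

Consider an observer who is given the controller, a bound $\varepsilon$ on its excess cost, and the class $\mathfrak C$. The observer proceeds as follows.

1. Choose any problem $\hat{\mathcal P}=(\hat f,\hat q,\hat\phi)\in\mathfrak C$ for which the controller is $\varepsilon$-optimal. One exists, since the true problem qualifies.
2. Compute $\check a(z)=E[a^t\mid z_t=z]$ for the controller acting on $\hat f$.
3. On reading $z_t$, predict the state by running $\hat f$, with noise, from $y_t$ under the commands $\check a(z_t)$.

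**Theorem 12.** Suppose Assumptions 3.1–3.4 hold and the plant has no symmetry. Let $D\le t\le T-D$. Along any sequence of $\varepsilon_k$-optimal controllers with $\varepsilon_k\to0$, and for any choices in step 1, the relative entropy of the true posterior of $x_{[t-D,t]}$ with respect to the observer's prediction tends to zero in probability.

*Proof.* Let $\mathcal P_k$ be the chosen problems, and use the notation of the previous proof. Theorem 8 gives functions $\hat a_k(z_t)$ with $\|a^t-\hat a_k\|\to0$ in $P_k$-probability. Since $u=N+e$ with $N$ bounded, this remains true after projecting $\hat a_k$ onto a ball of radius $C$ in $L^2$.

By (12), the convergence also holds in $\tilde P_k$-probability. Lemma 5, applied to $\mathcal P_k$, upgrades it to mean square convergence under $\tilde P_k$. The conditional mean $\check a_k$ has no larger mean square error under that law. A second use of (12) gives $\|a^t-\check a_k\|\to0$ in $P_k$-probability.

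By Girsanov's theorem, the relative entropy in question is at most

$$\|a^t-\check a_k\|^2+E\Big[\int_{t-D}^t|g_k(x_s)|^2ds\,\Big|\,\mathcal G_t\Big].$$

By Theorem 11, $g_k\to0$ locally uniformly, with a uniform bound of linear growth. The variables $|y_t|$ and $\|a^t\|$ are bounded in probability. Bounds on them give uniform bounds on the conditional fourth moments of $x_s$. The second term therefore also tends to zero in probability. ∎

### 3.3 Scalar plants and the first example

When $B$ is invertible, every smooth path is a trajectory, so Assumption 3.3 holds. Assumption 3.4 then holds as soon as $\nabla^2\phi$ is invertible at one point. Indeed, one can steer to that point, and $\partial_y\Phi_D$ is always invertible. Every symmetry is constant, because it commutes with the $B_i$.

In the example of Section 2.2, a trajectory that starts near $Rv$ with bounded input never meets the support of $f$ once $R$ is large. Thus $G_s=\nabla\phi(x_T)\to v$ uniformly as $R\to\infty$, and Assumption 3.2 holds. Two distinct compactly supported fields cannot differ by a constant. Theorem 11, with $L$ large enough for both problems and a constant sequence $\mathcal P_k$, gives the claim made there.

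**Theorem 13.** Let $n=d=1$ and $B=1$, and suppose Assumption 3.1 holds. Suppose that for some $c_0>0$, all $t$, and all $x$ outside a bounded interval,

$$x\,\partial_xq(t,x)\ge0,\qquad \operatorname{sgn}(x)\,\phi'(x)\ge c_0.$$

Then Assumptions 3.2–3.4 hold. If $f$ is not affine, the plant has no symmetry.

*Proof.* By Gronwall's inequality, a trajectory that starts within $M$ of $\pm R$, with input bounded by $M$, stays beyond the given interval when $R$ is large. Along it,

$$G_s=e^{\int_s^Tf'}\phi'(x_T)+\int_s^Te^{\int_s^rf'}\,\partial_xq(r,x_r)\,dr,$$

so $\pm G_s\ge c_0e^{-LT}$. This is Assumption 3.2. The function $\phi''$ is nonzero somewhere, which gives Assumption 3.4. A symmetry $g$ is constant and commutes with the field $f'\in\mathcal L$, so $gf''\equiv0$. ∎

### 3.4 Reaching with an arm

Let $x=(\theta,\pi)\in\mathbb R^d\times\mathbb R^d$ consist of joint angles and momenta, and let $Bv=(0,v)$. Put $\chi(x)=\sqrt{1+|x-x^*|^2}$, where $x^*=(\theta^*,0)$ is the target.

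The planar two-joint arm has drift

$$f(\theta,\pi)=\Big(\mathsf M^{-1}\pi,\ -\tfrac12\nabla_\theta(\pi^\top\mathsf M^{-1}\pi)+b(\theta)+\mathsf K(\theta)\pi\Big), \tag{14}$$

with positive definite inertia matrix

$$\mathsf M(\theta)=\begin{pmatrix}k_1+2k_2\cos\theta_2&k_3+k_2\cos\theta_2\\k_3+k_2\cos\theta_2&k_3\end{pmatrix},\qquad k_2>0.$$

The smooth terms $b$ and $\mathsf K$ represent gravity, elasticity, viscosity and imposed force fields.

**Theorem 14.** Let $f$, $q$ and $\phi$ be smooth. Suppose that outside a fixed bounded set of states,

$$f(\theta,\pi)=(\pi,0),\qquad q=c_1\chi,\qquad\phi=c_2\chi,$$

with $c_1\ge0$ and $c_2>0$. Then Assumptions 3.1–3.4 hold. If $d=2$ and $f$ is given by (14) on a nonempty open set, the plant has no symmetry.

*Proof.* Assumption 3.1 is immediate.

*Restoring task.* For large $R$, the trajectories in Assumption 3.2 keep a large momentum and stay in the linear region. There $x_r=R\,((r-s+D)v,\,v)+O(M)$. Uniformly in $s$, $v$ and the trajectory, the contribution of the terminal cost to $v\cdot G_s$ tends, as $R\to\infty$, to

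$$c_2\,\frac{1+(T-s)(T-s+D)}{\sqrt{1+(T-s+D)^2}}\ \ge\ \frac{c_2}{\sqrt{1+T^2}}.$$

The contribution of the running cost has a nonnegative limit, by the same calculation.

*Controllability.* The field $f$ differs from that of a point mass by a bounded term. An input that steers the point mass exactly in time $\tau$ therefore steers the plant with error $O(\tau)$. To reach a target at time $s$, apply no input until time $s-\tau$ and then use such an input.

*Observability.* Steer from $y$ to a state of very large momentum at time $D/2$. Small inputs on $[D/2,D]$ keep the trajectory in the linear region and reach an open set $O$ of endpoints. They all give the same invertible matrix $\partial_y\Phi_D$. It is therefore enough to show that $\nabla\psi\,\xi=0$ on $O$ implies $\xi=0$.

On $O$ we have $\psi=c_2\pi/\chi$. By analyticity, $\pi/\chi$ would be constant along every line parallel to $\xi$. The line through $x^*$ shows that the $\pi$-component of $\xi$ is zero. If the $\theta$-component were nonzero, $\pi/\chi$ would tend to zero along a line with $\pi\ne0$, a contradiction.

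*Symmetries.* Let $g=(0,w)$ be a symmetry. It commutes with the $B_i$, so $w$ does not depend on $\pi$. It also commutes with $\partial_{\pi_i}f\in\mathcal L$. For large $|\pi|$ this field is the coordinate field of $\theta_i$, so $w$ is constant.

The same commutation relation now reads $\sum_lw_l\,\partial_{\pi_l}\partial_{\pi_i}f=0$. Where (14) holds, it says that $\mathsf M^{-1}w$ is locally constant. Differentiating $\mathsf M(\mathsf M^{-1}w)=w$ gives $(\partial_{\theta_2}\mathsf M)\,\mathsf M^{-1}w=0$. The determinant of $\partial_{\theta_2}\mathsf M$ is $-k_2^2\sin^2\theta_2$, which is nonzero somewhere in every open set. Hence $w=0$. ∎

## 4 Discussion

For smooth plants with bounded derivatives, additive motor noise and exact delayed observations, one restoring task forces a nearly optimal controller to retain its efference copy at all times in $[D,T-D]$. The usual sufficient statistic for delayed control is thus also necessary. Under our controllability, observability and symmetry conditions, the controller determines the forces in the plant as well. For this class of problems, the results answer the questions of [4] about noise, approximate performance and nonlinear limbs. The example of Section 2.2 shows that delay is essential to the statement about the dynamics.

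The results concern the limit of small excess cost. Their proofs use rare, large excursions of the noise, so the constants may be very large. We do not claim that the rate in (11) is sharp, and Theorems 11 and 12 give no rate. Simple controllers may do well at moderate accuracy, as the numerical results of Tkačik [18] illustrate in a linear model. Our $\varepsilon$ is also a total excess over a fixed horizon. An adaptive controller may have a small *average* excess on many plants over a long horizon without contradicting Theorem 11.

As in [4], containing a model is a statement about information. It does not say how the model is implemented, and the observer of Theorem 12 is not an efficient algorithm.

Several questions remain. Theorem 11 reads the dynamics from the end of the movement, and a version for stationary tasks would be valuable. We do not know whether the exception for symmetries is needed within our class of costs. Signal-dependent noise requires a different argument, since exact observations then reveal information about old commands through their quadratic variation. The most important extension is to noisy or partial observations, where the posterior is no longer determined by the latest observation and the efference copy.
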